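# An elementary convergence proof for the asynchronous block-coordinate subgradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Aravena and Papavasiliou for asynchronous Lagrangian scenario decomposition. The theorem concerns a projected block-coordinate subgradient method for a convex problem that has a minimizer. Subgradients and delays are bounded, blocks are drawn uniformly and independently of the past, and stepsizes are comparable to $k^{-q}$ with $1/2<q\le 1$. The conclusion is that the iterates converge to a minimizer with probability 1. We obtain it by summing one mean-square inequality twice, first for the method itself and then for the method halted when it leaves a small ball. The proof uses no martingale convergence theorem, no spanning or dense family of minimizers, and no smoothness of the coupling term.

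**Keywords** Asynchronous algorithm · Subgradient method · Scenario decomposition · Almost sure convergence

**Mathematics Subject Classification** 90C25 · 90C15 · 68W15 · 68W20

## 1 Motivation

Relaxing the non-anticipativity constraints of a two-stage stochastic program produces a convex dual function with one term per scenario and one coupling term. In applications such as stochastic unit commitment, some scenario terms take far longer to evaluate than others. Aravena and Papavasiliou [1] therefore update one randomly chosen block of multipliers at a time, using whichever subgradients have most recently arrived.

Their main theoretical result [1, Thm. 1] states that, with bounded subgradients, bounded delays and suitably diminishing stepsizes, the multipliers converge almost surely to a minimizer whenever one exists. The optimal set may be unbounded and no growth condition is imposed, so the delicate point is that the iterates settle on a single solution. The purpose of this paper is to prove this theorem from first principles.

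### 1.1 Relevant literature

The proof in [1] has three stages. First, building on Nedić et al. [7], the expected update direction is shown to be an approximate subgradient, which gives a one-step estimate for the distance to a minimizer. Second, the supermartingale convergence theorem of Robbins and Siegmund [10] shows that the distance to each fixed minimizer converges almost surely. Third, because the exceptional event depends on the minimizer, an argument of Nedić [6] with an affine basis of the optimal set is used to exclude multiple limit points.

The simplest earlier route that we know replaces the affine basis by a countable dense set, as in Combettes and Pesquet [2, Prop. 2.3]. It retains the Robbins–Siegmund theorem, whose proof rests on Doob's convergence theorem and hence on an upcrossing inequality or a substitute. The same machinery underlies the analyses of the randomized coordinate subgradient method by Zhao et al. [12] and of the stochastic proximal gradient method by Madariaga [5]. Neri et al. [8] develop a quantitative form of it under compactness assumptions.

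The work closest to our argument is that of Pischke and Powell [9]. They obtain rates for stochastic quasi-Fejér sequences in metric spaces by comparing the iterates with a random, nearly closest solution, assuming a modulus of regularity in mean. We use the same comparison device. We also use two classical ideas. Stopping a process at its first exit is the idea behind Ville's inequality [11] and Kushner's stability estimates [4]. Compactness converts a small objective gap into a small distance to the optimal set; see Kohlenbach et al. [3] for the deterministic setting.

### 1.2 Contributions

Our contribution is a proof of [1, Thm. 1] in which the second and third stages above are no longer needed. We never prove that the distance to a fixed minimizer converges, and we never extract a limit point of the iterates. We verify the Cauchy criterion directly, using only conditional expectations and the inequalities of Markov and Cauchy–Schwarz. An elementary pointwise bound, inequality (7), takes the place of the regularity assumption in [9].

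The first stage remains a delay estimate of the kind found in [1,7], but it also becomes shorter. We treat the coupling term like every other term, so the Lipschitz constant of its gradient drops out and the three error series of [1] become one. As by-products, the theorem extends to a non-differentiable coupling term and to delays with bounded second moments.

### 1.3 Notation and paper organization

Vectors are set in boldface and $\|\cdot\|$ is the Euclidean norm. A vector $\boldsymbol x\in\mathbb R^m$ consists of $N$ blocks $\boldsymbol x_j=I_j\boldsymbol x$, so that $\sum_{j=1}^N I_j^TI_j$ is the identity. We write $\mathcal P_S$ for the projection onto a nonempty closed convex set $S$, which is a nonexpansive map.

Section 2 describes the method and its assumptions. Section 3 states the convergence results, and Sect. 4 concludes. Appendix A contains the complete proof of the theorem, and Appendix B proves the extensions.

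## 2 Asynchronous block-coordinate subgradient method

We consider the problem

$$\min_{\boldsymbol x\in X}\ f(\boldsymbol x)=f_0(\boldsymbol x)+\sum_{j=1}^N f_j(\boldsymbol x_j), \tag{1}$$

where $X\subseteq\mathbb R^m$ is closed and convex, the functions $f_0,\dots,f_N$ are real-valued and convex, and $f_0$ is differentiable. In [1], $f_0$ is the smoothed coupling term, denoted there by $f_0^\mu$. An oracle returns subgradients $g(j,\boldsymbol x_j)\in\partial f_j(\boldsymbol x_j)$.

Starting from a given $\boldsymbol x^0\in X$, iteration $k$ draws a block $j(k)$ and sets

$$\boldsymbol x^{k+1}=\mathcal P_X\Big[\boldsymbol x^k-\lambda_k I_{j(k)}^T\Big(I_{j(k)}\nabla f_0\big(\boldsymbol x^{k-l(k)}\big)+g\big(j(k),\boldsymbol x_{j(k)}^{k-\ell(j(k),k)}\big)\Big)\Big]. \tag{2}$$

The delays $l(k),\ell(j,k)\in\{0,\dots,k\}$ are the ages of the stored gradient of $f_0$ and of the stored subgradient of $f_j$.

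Let $\mathcal F_k$ be the $\sigma$-algebra of the history up to the moment just before $j(k)$ is drawn. It contains the earlier draws, the iterates $\boldsymbol x^0,\dots,\boldsymbol x^k$, and the current delays and stored subgradients. The block $j(k)$ is uniform on $\{1,\dots,N\}$ and independent of $\mathcal F_k$. This makes explicit the sampling model used in [1, Eq. (20)].

The three assumptions are those of [1].

**Assumption 1** (*Bounded subgradients*) There are constants $C,D>0$ such that, for all $j$ and all $\boldsymbol x,\boldsymbol y\in X$,

$$\|I_j\nabla f_0(\boldsymbol x)+g(j,\boldsymbol y_j)\|\le C,\qquad \|g(j,\boldsymbol x_j)\|\le D.$$

**Assumption 2** (*Bounded delays*) For some integer $L$, we have $l(k)\le L$ and $\ell(j,k)\le L$ for all $j$ and $k$.

**Assumption 3** (*Stepsizes*) Each $\lambda_k$ is $\mathcal F_k$-measurable and, for some positive constants $\check G,\hat G,r,q$,

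$$\check G\gamma_k\le\lambda_k\le\hat G\gamma_k,\qquad \gamma_k=(1+rk)^{-q},\qquad \sum_{k}\gamma_k=\infty,\qquad \sum_{k}\gamma_k^2<\infty .$$

## 3 Convergence analysis

In Lemma 1 and Propositions 1 and 2, we suppose that Assumptions 1–3 hold and that the optimal set $X^*$ of (1) is nonempty. This set is closed and convex. For $\boldsymbol x\in X$, we write

$$\Delta(\boldsymbol x)=f(\boldsymbol x)-\min_X f,\qquad d(\boldsymbol x)=\|\boldsymbol x-\mathcal P_{X^*}[\boldsymbol x]\|.$$

We begin with the one-step estimate, which is the only place where the delays enter. Its reference point is allowed to be random.

**Lemma 1** *There is a summable deterministic sequence $e_k\ge0$ such that, for every $k$ and every bounded $\mathcal F_k$-measurable random vector $\boldsymbol y$ with values in $X^*$,*

$$\mathbb E\big[\|\boldsymbol x^{k+1}-\boldsymbol y\|^2\,\big|\,\mathcal F_k\big]\le\|\boldsymbol x^k-\boldsymbol y\|^2-\frac{2\lambda_k}{N}\Delta(\boldsymbol x^k)+e_k. \tag{3}$$

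Put $T_n=\sum_{k\ge n}e_k$, so that $T_n\to0$. Summing (3) with a fixed minimizer shows that there are arbitrarily late iterations at which the method is close to $X^*$ on average.

**Proposition 1** *We have $\liminf_{n\to\infty}\mathbb E[d(\boldsymbol x^n)]=0$.*

We then freeze the minimizer nearest to $\boldsymbol x^n$ and sum (3) again, halting the method if it moves away from that point. This shows that such a departure is unlikely.

**Proposition 2** *Let $\boldsymbol y^n=\mathcal P_{X^*}[\boldsymbol x^n]$. For every $n$ and every $\varepsilon>0$,*

$$\mathbb P\Big(\sup_{k\ge n}\|\boldsymbol x^k-\boldsymbol y^n\|>\varepsilon\Big)\le\frac{\mathbb E[d(\boldsymbol x^n)]+\sqrt{T_n}}{\varepsilon}. \tag{4}$$

By Proposition 1, a suitable choice of $n$ makes the right-hand side of (4) arbitrarily small. The theorem follows.

**Theorem 1** (Aravena and Papavasiliou [1, Thm. 1]) *In the setting of Sect. 2, under Assumptions 1–3 and with $X^*\neq\emptyset$, the iterates (2) converge almost surely to a point of $X^*$.*

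The same proof tolerates weaker hypotheses. Let $a_k=\max\{l(k),\ell(1,k),\dots,\ell(N,k)\}$ be the largest delay at iteration $k$.

**Corollary 1** *Theorem 1 remains true after either or both of the following changes, all other hypotheses being kept.*

1. *The function $f_0$ is not required to be differentiable, and $\nabla f_0$ is replaced by a selection of subgradients in (2) and in Assumption 1. The stored subgradient is $\mathcal F_k$-measurable, as before.*
2. *Assumption 2 is replaced by $\sup_k\mathbb E[a_k^2]<\infty$. This condition holds, in particular, if at every iteration $l(k)\le L$ and each block $j$ has been drawn at most $L$ times since the iterate at which its stored subgradient was computed.*

Part 1 covers the unsmoothed dual problem [1, Eq. (5)], provided that it has a minimizer. Smoothing is introduced in [1] because blocks taken from different subgradients of $f_0$ need not form a subgradient [1, Prop. 4]. When one subgradient is stored before the block is drawn, averaging over the draw reassembles that same vector, so this obstruction does not arise.

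Part 2 addresses the way delays are counted. The formulas of [1] measure $\ell(j,k)$ on the global iteration counter, as we do, whereas its verbal definition counts only updates of block $j$. The corollary gives convergence under that reading as well.

## 4 Conclusions

Under Assumptions 1–3 and the existence of a minimizer, almost sure convergence of the asynchronous method follows directly from the mean-square estimate (3). One summation brings the iterates near the optimal set, and a second keeps them near a single point of it. The argument is qualitative, because Proposition 1 relies on compactness. For problems on which $\mathbb E[d(\boldsymbol x^n)]$ can be estimated, inequality (4) turns that estimate into a probability bound for the entire remaining trajectory.

## Appendix

## A Proofs

By Assumption 1 and nonexpansiveness of the projection,

$$\|\boldsymbol x^{k+1}-\boldsymbol x^k\|\le C\lambda_k\le C\hat G\gamma_k. \tag{5}$$

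In particular, each $\boldsymbol x^k$ is a bounded random vector, so all expectations below are finite.

***Proof of Lemma 1*** Regard each of $f_0,\dots,f_N$ as a function of the whole vector $\boldsymbol x$, with subgradients $\nabla f_0(\boldsymbol x)$ and $I_j^Tg(j,\boldsymbol x_j)$. On $X$, Assumption 1 bounds each block of $\nabla f_0$ by $C+D$, so all these subgradients have norm at most $K=\sqrt N(C+D)$. By the subgradient inequality, every $f_i$ is therefore $K$-Lipschitz on $X$.

Fix $k$ and put $\delta_k=\hat G\gamma_{\max\{k-L,0\}}$. For $i=0,\dots,N$, let $\boldsymbol s^i\in\mathbb R^m$ be the stored subgradient of $f_i$, and let $\boldsymbol z^i$ be the iterate at which it was computed. Since $\gamma_k$ decreases, (5) and Assumption 2 give $\|\boldsymbol x^k-\boldsymbol z^i\|\le CL\delta_k$. The subgradient inequality at $\boldsymbol z^i$, followed by the Lipschitz bound, yields

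$$\begin{aligned}(\boldsymbol x^k-\boldsymbol y)^T\boldsymbol s^i&\ge f_i(\boldsymbol z^i)-f_i(\boldsymbol y)-K\|\boldsymbol x^k-\boldsymbol z^i\|\\ &\ge f_i(\boldsymbol x^k)-f_i(\boldsymbol y)-2KCL\delta_k .\end{aligned}$$

Adding these $N+1\le2N$ inequalities and writing $\boldsymbol s=\sum_i\boldsymbol s^i$, we get

$$(\boldsymbol x^k-\boldsymbol y)^T\boldsymbol s\ge\Delta(\boldsymbol x^k)-4NKCL\delta_k. \tag{6}$$

The vector multiplying $\lambda_k$ in (2) is $I_{j(k)}^TI_{j(k)}\boldsymbol s$. Its norm is at most $C$, and its conditional mean given $\mathcal F_k$ is $\boldsymbol s/N$. Using nonexpansiveness and expanding the square, we obtain

$$\mathbb E\big[\|\boldsymbol x^{k+1}-\boldsymbol y\|^2\,\big|\,\mathcal F_k\big]\le\|\boldsymbol x^k-\boldsymbol y\|^2-\frac{2\lambda_k}{N}(\boldsymbol x^k-\boldsymbol y)^T\boldsymbol s+C^2\lambda_k^2 .$$

By (6) and $\lambda_k\le\delta_k$, inequality (3) holds with $e_k=(C^2+8KCL)\delta_k^2$. This sequence is summable by Assumption 3. □

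***Proof of Proposition 1*** Fix $\boldsymbol x^*\in X^*$. Taking expectations in (3) and summing gives, for every $n$,

$$\mathbb E\big[\|\boldsymbol x^n-\boldsymbol x^*\|^2\big]+\frac{2\check G}{N}\sum_{k<n}\gamma_k\,\mathbb E[\Delta(\boldsymbol x^k)]\le B:=\|\boldsymbol x^0-\boldsymbol x^*\|^2+T_0 .$$

Since $\Delta\ge0$ and $\sum_k\gamma_k=\infty$, it follows that $\liminf_n\mathbb E[\Delta(\boldsymbol x^n)]=0$.

Let $\eta>0$. On the compact set $\{\boldsymbol x\in X: d(\boldsymbol x)\ge\eta,\ \|\boldsymbol x-\boldsymbol x^*\|\le1/\eta\}$, the function $\Delta$ is continuous and positive, so $d\le M\Delta$ there for some $M\ge0$. At any other point of $X$, either $d(\boldsymbol x)<\eta$ or $d(\boldsymbol x)\le\|\boldsymbol x-\boldsymbol x^*\|\le\eta\|\boldsymbol x-\boldsymbol x^*\|^2$. Hence

$$d(\boldsymbol x)\le\eta+\eta\|\boldsymbol x-\boldsymbol x^*\|^2+M\Delta(\boldsymbol x)\qquad\forall\boldsymbol x\in X. \tag{7}$$

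Taking expectations at $\boldsymbol x=\boldsymbol x^n$ gives $\liminf_n\mathbb E[d(\boldsymbol x^n)]\le\eta(1+B)$, and $\eta$ is arbitrary. □

***Proof of Proposition 2*** Let $\tau$ be the first $k\ge n$ with $\|\boldsymbol x^k-\boldsymbol y^n\|>\varepsilon$, or $\tau=\infty$ if there is none. For $k\ge n$, put $R_k=\|\boldsymbol x^{\min\{k,\tau\}}-\boldsymbol y^n\|$.

The event $\{\tau\le k\}$ belongs to $\mathcal F_k$, and on it $R_{k+1}=R_k$. On its complement we apply (3) with $\boldsymbol y=\boldsymbol y^n$, which is bounded and $\mathcal F_k$-measurable. In both cases,

$$\mathbb E[R_{k+1}^2\,|\,\mathcal F_k]\le R_k^2+e_k .$$

Since $R_n=d(\boldsymbol x^n)$, summation gives $\mathbb E[R_k^2\,|\,\mathcal F_n]\le d(\boldsymbol x^n)^2+T_n$. By Cauchy–Schwarz, $\mathbb E[R_k\,|\,\mathcal F_n]\le d(\boldsymbol x^n)+\sqrt{T_n}$. Finally, $R_k>\varepsilon$ on $\{\tau\le k\}$, so

$$\varepsilon\,\mathbb P(\tau\le k)\le\mathbb E[R_k]\le\mathbb E[d(\boldsymbol x^n)]+\sqrt{T_n}.$$

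Letting $k\to\infty$ proves (4). □

***Proof of Theorem 1*** Fix $\varepsilon>0$. The probability that the event in (4) occurs for every $n$ is at most the infimum over $n$ of the right-hand side. This infimum is zero, by Proposition 1 and $T_n\to0$.

Apply this with $\varepsilon=1,\frac12,\frac13,\dots$. Almost surely, for each of these values of $\varepsilon$, some tail of $\{\boldsymbol x^k\}$ lies in a ball of radius $\varepsilon$ centered in $X^*$. The sequence is therefore Cauchy, and its limit belongs to the closed set $X^*$. □

## B Proof of the extensions

***Proof of Corollary 1*** Appendix A uses $\nabla f_0(\boldsymbol x)$ only as a subgradient satisfying Assumption 1. This proves part 1.

For part 2, note that $\sum_k\gamma_k=\infty$ forces $q\le1$. For $0\le a\le k$ we have $1+rk\le(1+ra)(1+r(k-a))$, and so $\gamma_{k-a}\le(1+ra)\gamma_k$. In the proof of Lemma 1, inequality (5) now gives

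$$\|\boldsymbol x^k-\boldsymbol z^i\|\le C\hat G\,a_k(1+ra_k)\gamma_k .$$

Using $\lambda_k\le\hat G\gamma_k$, we obtain (3) with the $\mathcal F_k$-measurable error

$$e_k=\big(C^2+8KCa_k(1+ra_k)\big)\hat G^2\gamma_k^2,$$

which satisfies $\sum_k\mathbb E[e_k]<\infty$. Redefine $T_n=\sum_{k\ge n}\mathbb E[e_k]$. The proof of Proposition 1 is unchanged. In the proof of Proposition 2, the bounds conditional on $\mathcal F_n$ hold with $U_n=\sum_{k\ge n}\mathbb E[e_k\,|\,\mathcal F_n]$ in place of $T_n$. Since $\mathbb E[\sqrt{U_n}]\le\sqrt{T_n}$, inequality (4) and the theorem follow.

It remains to check the particular case in part 2. There, if $a_k\ge a>L$, some block occurs at most $L$ times among the last $a$ draws. Thus

$$\mathbb P(a_k\ge a)\le N\,\mathbb P\big(\mathrm{Binomial}(a,1/N)\le L\big).$$

This bound does not depend on $k$ and decays exponentially in $a$, so $\sup_k\mathbb E[a_k^2]<\infty$. □

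## References

1. Aravena, I., Papavasiliou, A.: Asynchronous Lagrangian scenario decomposition. Math. Program. Comput. **13**, 1–50 (2021)
2. Combettes, P.L., Pesquet, J.-C.: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. **25**(2), 1221–1248 (2015)
3. Kohlenbach, U., López-Acedo, G., Nicolae, A.: Moduli of regularity and rates of convergence for Fejér monotone sequences. Isr. J. Math. **232**(1), 261–297 (2019)
4. Kushner, H.J.: Stochastic Stability and Control. Academic Press, New York (1967)
5. Madariaga, J.I.: Convergence of the iterates of the stochastic proximal gradient method. arXiv:2604.13388 (2026)
6. Nedić, A.: Subgradient methods for convex minimization. Ph.D. thesis, Massachusetts Institute of Technology (2002)
7. Nedić, A., Bertsekas, D.P., Borkar, V.S.: Distributed asynchronous incremental subgradient methods. In: Butnariu, D., Censor, Y., Reich, S. (eds.) Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, pp. 381–407. Elsevier, Amsterdam (2001)
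8. Neri, M., Pischke, N., Powell, T.: Generalized fluctuation bounds for stochastic algorithms in the presence of compactness. arXiv:2602.22741 (2026)
9. Pischke, N., Powell, T.: Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces. arXiv:2605.06129 (2026)
10. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Rustagi, J.S. (ed.) Optimizing Methods in Statistics, pp. 233–257. Academic Press, New York (1971)
11. Ville, J.: Étude critique de la notion de collectif. Gauthier-Villars, Paris (1939)
12. Zhao, L., Chen, D., Zhu, D., Li, X.: Randomized coordinate subgradient method for nonsmooth composite optimization. arXiv:2206.14981 (2022)
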